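# A short proof of eigenvector stability for linear independent component analysis in Wasserstein space

Claude

*Autonomous unpublished manuscript*

**Abstract** Li, Moosmüller and Wang showed that, for measure-valued data which are almost isometric to Euclidean data, the Wasserstein and Euclidean graph Laplacians have nearly the same eigenvectors. This theorem underlies their method for linear independent component analysis (ICA) in Wasserstein space. We prove it from the spectral theorem and a single row-sum estimate, without symmetrizing the Laplacians and without quoting any perturbation theorem. The hypotheses are unchanged, and the resulting bound is both simpler and stronger.

## 1 Introduction

Independent component analysis (ICA) seeks statistically independent sources behind observed mixtures, and is a standard tool in statistics and signal processing [3, 7]. For Euclidean observations mixed by an orthogonal matrix, Singer [13] showed how to find the sources from the eigenvectors of a graph Laplacian.

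Li, Moosmüller and Wang [8] extended this method to observations that are probability measures, by building the Laplacian from Wasserstein distances; see [15] for their later work on nonlinear mixing. Their main result, [8, Theorem 1], bounds the angle between corresponding eigenvectors of the Wasserstein and Euclidean Laplacians. The only proof we know of is the original one. It symmetrizes each Laplacian with the square root of its own degree matrix, and compares the results through five norm bounds and a three-term splitting. It then applies the Davis–Kahan variant of [16]. A further perturbation estimate is needed to undo the two different symmetrizations.

Our approach comes from the perturbation theory of definite matrix pairs, see e.g. [14, 1, 10], and its general tools are known. Shifting a pair by one of its eigenvalues, and then exchanging its positive definite matrix for another, is a device used by Nakatsukasa [11, proof of Theorem 2.2], who builds on Mathias [9]. Grubišić, Truhar and Veselić [5] measure eigenvector rotation in the inner product of the unperturbed pair, as we do. Their Theorem 3.4 has a smallness assumption and gaps involving perturbed eigenvalues, neither of which appears in [8]. The effect of relative weight errors on the spectrum of an unnormalized Laplacian is treated in [2, Section 7.1].

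This paper makes two contributions. The first is a short, self-contained proof of [8, Theorem 1]. We collect the changes in the weights and in the degrees into one matrix, which is self-adjoint for the same inner product as the Euclidean Laplacian. Its norm can therefore be bounded by its row sums, and no other matrix norm has to be estimated. The second contribution is a by-product: the bound on one minus the cosine of the angle becomes linear, instead of cubic, in the ratio of the largest to the smallest degree.

Section 2 fixes the notation. Section 3 states the theorem and reduces it to a proposition on weighted graphs, which is proved in the Appendix. Section 4 gives an example, and Section 5 compares the two proofs.

## 2 Preliminaries

### 2.1 The normalized graph Laplacian

Let $N\ge 2$ and let $W$ be a symmetric $N\times N$ matrix with positive entries. Its degree matrix and normalized graph Laplacian are

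$$D=\operatorname{diag}\Big(\sum_{k=1}^N W_{ik}\Big),\qquad L=I-D^{-1}W. \tag{1}$$

We write $D_{\min}$ and $D_{\max}$ for the extreme diagonal entries of $D$, and $r_D=D_{\max}/D_{\min}$. The inner product $\langle x,y\rangle_D=x^TDy$ has a norm $\|\cdot\|_D$, related to the Euclidean norm by

$$D_{\min}\|x\|^2\le\|x\|_D^2\le D_{\max}\|x\|^2. \tag{2}$$

We use two facts from linear algebra about a real $N\times N$ matrix $M$.

- **(F1)** If $DM$ is symmetric, then $M$ is self-adjoint for $\langle\cdot,\cdot\rangle_D$. By the spectral theorem, it has real eigenvalues and a $D$-orthogonal eigenbasis.
- **(F2)** Every eigenvalue of $M$ has modulus at most $\max_i\sum_k|M_{ik}|$. To see this, evaluate the eigenvalue equation at a coordinate where the eigenvector has largest modulus.

Since $DL=D-W$, fact (F1) applies to $L$. We denote its eigenvalues by $\lambda_1\le\dots\le\lambda_N$ and set

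$$\delta_j=\min\{\lambda_j-\lambda_{j-1},\ \lambda_{j+1}-\lambda_j\},\qquad \lambda_0=-\infty,\quad\lambda_{N+1}=+\infty.$$

Eigenvectors can only be compared up to sign, and the proof in [8] also chooses a sign. Accordingly, $\angle(x,y)\in[0,\pi/2]$ denotes the Euclidean angle between the lines spanned by $x$ and $y$. Thus $\sin\angle(x,y)=\min_{c\in\mathbb R}\|y-cx\|/\|y\|$.

### 2.2 Optimal transport and Wasserstein space

We write $\mathcal P_2(\mathbb R^n)$ for the Borel probability measures on $\mathbb R^n$ with finite second moment. The 2-Wasserstein distance is given by

$$W_2^2(\alpha,\beta)=\inf_{\pi\in\Pi(\alpha,\beta)}\int\|x-y\|^2\,d\pi(x,y),$$

where $\Pi(\alpha,\beta)$ is the set of couplings of $\alpha$ and $\beta$. Let $A$ be orthogonal and let $\sharp$ denote push-forward. Pushing forward by $(x,y)\mapsto(Ax,Ay)$ is a cost-preserving bijection from $\Pi(\alpha,\beta)$ to $\Pi(A_\sharp\alpha,A_\sharp\beta)$. Hence

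$$W_2(A_\sharp\alpha,A_\sharp\beta)=W_2(\alpha,\beta). \tag{3}$$

## 3 Linear ICA in Wasserstein space

In the model of [8], a random vector $S=(S_1,\dots,S_n)$ with independent components takes values in $\Omega\subseteq\mathbb R^n$, and $\omega_1,\dots,\omega_N$ are samples of $S$. A map $\mathcal E:\Omega\to\mathcal P_2(\mathbb R^n)$ and an orthogonal matrix $A$ produce the observations $\beta_i=A_\sharp\mathcal E(\omega_i)$. For a kernel width $h>0$, put

$$W_{ik}=e^{-\|A\omega_i-A\omega_k\|^2/(2h)},\qquad \tilde W_{ik}=e^{-W_2^2(\beta_i,\beta_k)/(2h)}. \tag{4}$$

The symbols $L,D,r_D,\lambda_j,\delta_j$ refer to $W$, which is also the weight matrix of the unmixed samples $\omega_i$. The Laplacian of $\tilde W$ is denoted by $L_{W_2}$, and its eigenvalues by $\tilde\lambda_1\le\dots\le\tilde\lambda_N$.

Inequality (7) below is [8, Theorem 1], and (6) is the stronger form that the proof gives.

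**Theorem 1** *In the setting above, suppose that for some $\eta\ge0$,*

$$\big|W_2^2(\mathcal E(\omega),\mathcal E(\kappa))-\|\omega-\kappa\|^2\big|\le\eta\qquad\text{for all }\omega,\kappa\in\Omega. \tag{5}$$

*Define $\varepsilon_{\min}=e^{-\eta/(2h)}$, $\varepsilon_{\max}=e^{\eta/(2h)}$ and*

$$a=\max\{|\varepsilon_{\max}-1|,|\varepsilon_{\min}-1|\},\qquad b=\max\{|\varepsilon_{\max}^{-1/2}-1|,|\varepsilon_{\min}^{-1/2}-1|\}.$$

*Let $j$ be an index with $\delta_j>0$, and let $\phi_j,\tilde\phi_j$ be nonzero vectors with $L\phi_j=\lambda_j\phi_j$ and $L_{W_2}\tilde\phi_j=\tilde\lambda_j\tilde\phi_j$. Then*

$$\sin\angle(\phi_j,\tilde\phi_j)\le\frac{4a\,r_D^{1/2}}{\delta_j}, \tag{6}$$

*and consequently*

$$\cos\angle(\phi_j,\tilde\phi_j)\ge1-\frac{\varepsilon_{\max}^{1/2}}{2}\,r_D\Big(b+2^{3/2}\delta_j^{-1}\big(a\varepsilon_{\min}^{-1}r_D+br_D\varepsilon_{\min}^{-1/2}+br_D^{1/2}\big)\Big)^2. \tag{7}$$

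*Proof* By (3), (5) and the orthogonality of $A$, the two exponents in (4) differ by at most $\eta/(2h)$. So $\varepsilon_{\min}\le\tilde W_{ik}/W_{ik}\le\varepsilon_{\max}$, and hence $|\tilde W_{ik}-W_{ik}|\le aW_{ik}$. Proposition 1 in the Appendix now gives (6).

To deduce (7), write $\varepsilon=\varepsilon_{\max}=\varepsilon_{\min}^{-1}$, so that $a=\varepsilon-1$ and $b=\varepsilon^{1/2}-1$. Since $\varepsilon,r_D\ge1$, the innermost bracket in (7) is at least $a+b(\varepsilon^{1/2}+1)=2a$. The term subtracted from $1$ in (7) is therefore at least $16a^2r_D/\delta_j^2$. For $\theta=\angle(\phi_j,\tilde\phi_j)\in[0,\pi/2]$, inequality (6) gives

$$1-\cos\theta\le\sin^2\theta\le\frac{16a^2r_D}{\delta_j^2}, \tag{8}$$

which proves (7). $\square$

*Remark 1* Improving (7) is raised as a question in [8, Remark 3]. The proof shows that (8) is never weaker than (7). Moreover, $b\varepsilon^{1/2}\ge a/2$, so the innermost bracket in (7) is at least $\frac32ar_D$. The error term in (7) is thus at least $9a^2r_D^3/\delta_j^2$, compared with $16a^2r_D/\delta_j^2$ in (8).

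## 4 Example

Consider the Gaussian family of [8, Example 4], in which $\mathcal E(\omega)=\mathcal N(\omega,c(\omega)I)$ and $0<c_1\le c(\omega)\le c_2$. The formula for the distance between Gaussians [12, Remark 2.31] gives

$$W_2^2(\mathcal E(\omega),\mathcal E(\kappa))=\|\omega-\kappa\|^2+n\big(\sqrt{c(\omega)}-\sqrt{c(\kappa)}\big)^2.$$

Thus (5) holds with $\eta=n(\sqrt{c_2}-\sqrt{c_1})^2$, and (6) reads

$$\sin\angle(\phi_j,\tilde\phi_j)\le\frac{4r_D^{1/2}}{\delta_j}\Big(e^{n(\sqrt{c_2}-\sqrt{c_1})^2/(2h)}-1\Big).$$

In the isometric case $c_1=c_2$, the angle vanishes. For the almost isometric parameters of [8], namely $n=2$, $h=0.2$ and $[c_1,c_2]=[0.998,1.002]$, the bound is below $8.1\cdot10^{-5}\,r_D^{1/2}/\delta_j$. This value concerns the Gaussians themselves. For point-clouds drawn from them, $\eta$ must also account for the sampling error.

## 5 Discussion

Most of the estimates in [8] arise because the two Laplacians are symmetrized by different changes of coordinates. Identity (11) below makes these changes unnecessary: it exhibits $\tilde\phi_j$ itself as an eigenvector of a $D$-self-adjoint perturbation of $L$. The chain of norm bounds then reduces to the row sum (12). The rest of the Appendix does the work for which [8] cites [16], so the shortening does not come from stronger outside results. As in [8], $\eta$ need not be small and $\tilde\lambda_j$ need not be simple.

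## Appendix

In the following proof, Step 2 adapts the usual dimension count behind Weyl's inequality [6, Section 4.3]. Step 3 is the residual argument of Davis and Kahan [4], combined with an eigenvalue bound as in [16]. Both are carried out in full.

**Proposition 1** *Let $W,\tilde W$ be symmetric $N\times N$ matrices with positive entries, and let $a\ge0$ satisfy $|\tilde W_{ik}-W_{ik}|\le aW_{ik}$ for all $i,k$. Use the notation of Section 2.1, with tildes for the objects built from $\tilde W$. If $\delta_j>0$, then any eigenvectors $\phi_j$ of $L$ for $\lambda_j$ and $\tilde\phi_j$ of $\tilde L$ for $\tilde\lambda_j$ satisfy*

$$\sin\angle(\phi_j,\tilde\phi_j)\le\frac{4a\,r_D^{1/2}}{\delta_j}. \tag{9}$$

*Proof* By (F1), we can complete $\phi_j$ to a $D$-orthogonal eigenbasis $(\phi_k)$ of $L$, and $\tilde\phi_j$ to a $\tilde D$-orthogonal eigenbasis $(\tilde\phi_k)$ of $\tilde L$, both indexed like the eigenvalues.

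*Step 1: The perturbation.* Set

$$E=D^{-1}\big((1-\tilde\lambda_j)(\tilde D-D)-(\tilde W-W)\big). \tag{10}$$

Then

$$D(L+E-\tilde\lambda_jI)=\tilde D(\tilde L-\tilde\lambda_jI), \tag{11}$$

since both sides equal $(1-\tilde\lambda_j)\tilde D-\tilde W$. The number $1-\tilde\lambda_j$ is an eigenvalue of the row-stochastic matrix $\tilde D^{-1}\tilde W$, so $|1-\tilde\lambda_j|\le1$ by (F2). Hence, for every $i$,

$$\sum_k|E_{ik}|\le\frac{|\tilde D_{ii}-D_{ii}|+\sum_k|\tilde W_{ik}-W_{ik}|}{D_{ii}}\le2a. \tag{12}$$

As $DE$ is symmetric, (F1) and (F2) give $\|Ex\|_D\le2a\|x\|_D$ for all $x$.

*Step 2: The eigenvalue.* The dimensions of $\operatorname{span}(\phi_j,\dots,\phi_N)$ and $\operatorname{span}(\tilde\phi_1,\dots,\tilde\phi_j)$ add up to $N+1$, so these spaces share a vector $x$ with $\|x\|_D=1$. By Step 1,

$$\lambda_j-2a-\tilde\lambda_j\le\langle x,(L+E-\tilde\lambda_jI)x\rangle_D=\langle x,(\tilde L-\tilde\lambda_jI)x\rangle_{\tilde D}\le0.$$

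A vector common to $\operatorname{span}(\phi_1,\dots,\phi_j)$ and $\operatorname{span}(\tilde\phi_j,\dots,\tilde\phi_N)$ gives $\lambda_j+2a-\tilde\lambda_j\ge0$ in the same way. Thus $|\tilde\lambda_j-\lambda_j|\le2a$.

*Step 3: The eigenvector.* Write $\tilde\phi_j=c\phi_j+z$ with $z\in\operatorname{span}(\phi_k:k\ne j)$. By (11), $(L+E)\tilde\phi_j=\tilde\lambda_j\tilde\phi_j$. Since $|\lambda_k-\lambda_j|\ge\delta_j$ for $k\neq j$,

$$\delta_j\|z\|_D\le\|(L-\lambda_jI)\tilde\phi_j\|_D=\|(\tilde\lambda_j-\lambda_j)\tilde\phi_j-E\tilde\phi_j\|_D\le4a\|\tilde\phi_j\|_D.$$

Finally, by (2),

$$\sin\angle(\phi_j,\tilde\phi_j)\le\frac{\|z\|}{\|\tilde\phi_j\|}\le r_D^{1/2}\,\frac{\|z\|_D}{\|\tilde\phi_j\|_D}\le\frac{4a\,r_D^{1/2}}{\delta_j}.\qquad\square$$
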